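# One Proof of the Five Subextremal Characterization Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be an extended real-valued function on a lattice. Li Calzi and Veinott (1992) studied five classes of such functions, the subextremal variants. They characterized each class by the signs of its differences, by the monotonicity of its minimizers, and by closure under partial minimization (with attained minima in four of the classes). This paper proves their five theorems by one short argument. Each pair of points receives two signs, each class forbids one of the five nonempty increasing subsets of $\{0,+\}^2$, and every characterization is read from these signs. The argument applies to every lattice under three conventions: infinite values are perturbed on a bounded scale, a change of sign may occur at a gap of a chain, and differences are compared along "regular" complementary chains. The last restriction is vacuous on modular lattices. Examples show that the theorems are false if any of the conventions is dropped.

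*Keywords.* Lattice programming. Comparison of optima. Subextremal and quasisubmodular functions. Downcrossing differences. Modular lattice.

## 1. Introduction

A basic question of lattice programming is when the minimizers of a function move up as the feasible set moves up. Work of Veinott and Topkis in the 1960s showed that submodularity suffices; see Topkis (1978). Milgrom and Shannon (1994) found the ordinal condition, quasisubmodularity, that is necessary and sufficient when sets are compared by the usual lower-than relation. Li Calzi and Veinott (1992) answered the question for five ways of comparing the sets of minimizers. Their Theorems 1–5, which together form the main result of their paper, give several equivalent descriptions of each of the five resulting classes of functions.

Parts of this theory appear in later work. Shannon (1995) treated weak and strict forms of the ordinal condition. Kukushkin (2009, 2013) split it into weaker conditions on a preference ordering and matched these with monotonicity properties of optima. Murota and Shioura (2003) and Fujishige and Mizutani (2026) used pairwise sign conditions of the same kind in discrete optimization. Yu (2024, Lemmas 2.5 and 2.6) proved the equivalence of lattice-superextremality and quasisupermodularity for functions into a chain with no greatest element, using four cases in one direction and two in the other.

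The only complete treatment of the five theorems that I know is the original one. It handles two classes directly, the third by duality, the fourth by intersection, and the fifth by amending the earlier proofs and invoking the fourth. Along the way it passes among three tabulated forms of each sign condition. Here we attach to each pair $(s,\sigma)$ the signs of $f(s\wedge\sigma)-f(s)$ and $f(s\vee\sigma)-f(\sigma)$, and treat all five classes at once through three observations.

- The inequalities defining subextremality compare two pairs of numbers after sorting them.
- At a pair of minimizers, the two signs record whether the meet and the join are minimizers.
- Nonnegative signs of a partial minimum lift to signs of $f$ that are at least as large.

Several ingredients are borrowed. The pairwise sign conditions are those of Table 3 of Li Calzi and Veinott. Testing on the sets $\{s,s\wedge\sigma\}$ and $\{\sigma,s\vee\sigma\}$ is a device of theirs and of Milgrom and Shannon. Taking meets and joins of near-minimizers is familiar from Topkis (1978) and is also used by Li Calzi and Veinott. The contribution here is the reduction of the five theorems to the three observations above.

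Section 2 states and proves the theorem. Section 3 shows that the three conventions in the abstract are needed. In particular, the original characterization by differences is false as literally stated on nonmodular lattices. The pairwise form of it, which is the form used in the original proofs, holds on every lattice and is included below.

## 2. Subextremal Variants and Their Characterization

Throughout, $f$ is an extended real-valued function on a lattice $L$. Write $\operatorname{argmin}f(S)$ for the set of minimizers of $f$ over $S\subseteq L$, and $\mathfrak L_L$ for the family of $S$ for which this set is nonempty. For a lattice morphism $\mu$ on $L$, let $\inf f\circ\mu^{-1}$ be the function $t\mapsto\inf\{f(s):\mu(s)=t\}$ on the lattice $\mu(L)$.

**Set Relations.** Let $S,\Sigma$ be nonempty subsets of $L$. Each of the following relations holds between $S$ and $\Sigma$ when its requirement is met by all $s\in S$ and $\sigma\in\Sigma$.

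| Relation | Requirement |
|---|---|
| $\le_w$ | $s\wedge\sigma\in S$ or $s\vee\sigma\in\Sigma$ |
| $\le_\vee$ | $s\vee\sigma\in\Sigma$ |
| $\le_\wedge$ | $s\wedge\sigma\in S$ |
| $\le_l$ | $s\wedge\sigma\in S$ and $s\vee\sigma\in\Sigma$ |
| $\le_c$ | $s\wedge\sigma\in S$, $s\vee\sigma\in\Sigma$, and $s,\sigma$ are comparable |
| $\le$ | $s\le\sigma$ |

Also write $S\le_0\Sigma$ if $s\le\sigma$ for some $s\in S$ and $\sigma\in\Sigma$.

**Subextremal Variants.** Given $s,\sigma\in L$, put
$$a=f(s),\qquad b=f(\sigma),\qquad m=f(s\wedge\sigma),\qquad j=f(s\vee\sigma).$$
The function $f$ is *subextremal* if every incomparable pair $(s,\sigma)$ satisfies
$$m\vee j\le a\vee b\qquad\text{or}\qquad m\wedge j\le a\wedge b. \tag{1}$$
The other four variants require that every incomparable ordered pair satisfy (1), for all small enough $\epsilon>0$, after the perturbation shown in Table 1. If $f$ takes infinite values, these definitions are applied to $\arctan f$, so that the perturbation actually moves each value it is applied to.

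**Downcrossing Differences.** Put $\Delta_\sigma f(u)=f(u\vee\sigma)-f(u)$, where the difference of two equal infinities is zero. A *complementary $\sigma$-chain* is a chain $C\subseteq L$ that has a least element $r<\sigma$ and satisfies $u\wedge\sigma=r$ for all $u\in C$. Call $C$ *regular* if
$$v\wedge(u\vee\sigma)=u\quad\text{for all } u<v \text{ in } C.$$
Every two-element complementary chain is regular. If $L$ is modular, for example a sublattice of a product of chains, then every complementary chain is regular, because $v\wedge(u\vee\sigma)=u\vee(v\wedge\sigma)=u$.

A function on a chain has one of the *sign patterns* of Table 1 if the chain splits into consecutive, possibly empty, intervals on which the function has the listed signs. The five patterns are called downcrossing and join-, meet-, interval- and strictly downcrossing, in that order.

**Types.** The *type* of the ordered pair $(s,\sigma)$ is
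$$\bigl(\operatorname{sgn}(m-a),\ \operatorname{sgn}(j-b)\bigr),$$
written as a word such as $0{+}$. Order the signs by $-<0<+$. The last column of Table 1 lists the five nonempty subsets $U$ of $\{0,+\}^2$ that are *increasing*, i.e., closed under raising an entry.

**Table 1. The Five Variants**

| Row | Class | Perturbation | Sign pattern | $\preceq$ | Forbidden types $U$ |
|---|---|---|---|---|---|
| 1 | subextremal | none | $\ge0,\ \le0$ | $\le_w$ | ${+}{+}$ |
| 2 | join-subextremal | $m+\epsilon$ | $>0,\ \le0$ | $\le_\vee$ | ${+}{+},\ 0{+}$ |
| 3 | meet-subextremal | $j+\epsilon$ | $\ge0,\ <0$ | $\le_\wedge$ | ${+}{+},\ {+}0$ |
| 4 | lattice-subextremal | $b-\epsilon$ | $>0,\ =0,\ <0$ | $\le_l$ | ${+}{+},\ 0{+},\ {+}0$ |
| 5 | strictly subextremal | $a-\epsilon,\ b-\epsilon$ | as in row 4, with at most one zero | $\le_c$ | ${+}{+},\ 0{+},\ {+}0,\ 00$ |

We also need two rules for ties:
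$$(T_\vee)\quad a=m \text{ implies } j\le b;\qquad\qquad (T_\wedge)\quad a=j \text{ implies } m\le b.$$

Rows 1–5 of the next result give Theorems 1–5 of Li Calzi and Veinott (1992), under the conventions just stated.

**Theorem. Characterization of Subextremal Variants.** *Fix a row of Table 1. For an extended real-valued function $f$ on a lattice $L$, the following are equivalent.*

0° *No incomparable pair has its type in $U$.*

1° *$f$ belongs to the class of the row.*

2° *For each $\sigma\in L$, $\Delta_\sigma f$ has the sign pattern of the row on every regular (resp., every two-element) complementary $\sigma$-chain.*

3° *$\operatorname{argmin}f(\{s,s\wedge\sigma\})\preceq\operatorname{argmin}f(\{\sigma,s\vee\sigma\})$ for all (resp., all incomparable) $s,\sigma\in L$.*

4° *$\operatorname{argmin}f(S)\preceq\operatorname{argmin}f(\Sigma)$ for all $S\le_l\Sigma$ in $\mathfrak L_L$.*

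5° *$\inf f\circ\mu^{-1}$ belongs to the class of the row for every lattice morphism $\mu$ on $L$. In rows 2–5, only those $\mu$ for which all the infima are attained are considered.*

*In rows 2–5 these are also equivalent to the following.*

6° *$f$ is subextremal and satisfies $T_\vee$ for all pairs (row 2), $T_\wedge$ for all pairs (row 3), both rules for all pairs (row 4), or both rules with strict conclusions for all incomparable pairs (row 5).*

*Moreover:*

(a) *In row 1, $\le_0$ may replace $\preceq$ in 3° or 4°.*

(b) *In row 4, the conditions hold if and only if $f$ is both join- and meet-subextremal.*

(c) *In row 5, $\le$ may replace $\preceq$ in the form of 3° for incomparable pairs.*

**Proof.** The map $\arctan$ is an order isomorphism of $[-\infty,\infty]$ onto $[-\pi/2,\pi/2]$, so it preserves minimizers, infima and signs of differences. We may therefore take $f$ to be bounded. Note that for a comparable pair, $\{s\wedge\sigma,s\vee\sigma\}=\{s,\sigma\}$, whence
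$$(m-a)+(j-b)=0. \tag{2}$$

**0° ⇔ 1°.** For any four real numbers, (1) fails if and only if
$$(m>a\text{ and }j>b)\qquad\text{or}\qquad(m>b\text{ and }j>a). \tag{3}$$
Indeed, if (1) fails, match the larger of $m,j$ with the larger of $a,b$, and the smaller with the smaller. Conversely, raising both members of a pair raises its maximum and its minimum.

For small $\epsilon$, a perturbation in Table 1 just turns $>$ into $\ge$ in each inequality of (3) that contains a perturbed number. In rows 1, 2, 3 and 5, the result says that $(s,\sigma)$ or $(\sigma,s)$ has its type in $U$. In row 4, it says that $(s,\sigma)$ has type ${+}{+}$ or ${+}0$, or that $(\sigma,s)$ has type ${+}{+}$ or $0{+}$. Now let $(s,\sigma)$ range over all incomparable ordered pairs.

**0° ⇔ 2°.** A function $g$ on a chain has the pattern of the row if and only if
$$\bigl(-\operatorname{sgn}g(u),\ \operatorname{sgn}g(v)\bigr)\notin U\quad\text{for all }u<v. \tag{4}$$
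In row 2, (4) says that $\{g>0\}$ is an initial segment, and in row 3 that $\{g\ge0\}$ is one. In row 4 it says both, and row 5 also excludes two zeros. In row 1, the pattern clearly implies (4); for the converse, split the chain after the initial segment generated by $\{g>0\}$.

Let $u<v$ lie in a regular complementary $\sigma$-chain, and put $g=\Delta_\sigma f$ and $s=u\vee\sigma$. Then $s\wedge v=u$ and $s\vee v=v\vee\sigma$, so the left side of (4) is the type of $(s,v)$. This pair is incomparable, since $s\wedge v<v$, and since $\sigma\le s$ while $\sigma\not\le v$. Conversely, every incomparable pair $(s,v)$ arises in this way from the two-element complementary $s$-chain $\{s\wedge v,v\}$.

**0° ⇔ 3° ⇔ 4°.** Let $S\le_l\Sigma$ in $\mathfrak L_L$ have sets of minimizers $M$ and $N$, and take $s\in M$ and $\sigma\in N$. Since $s\wedge\sigma\in S$ and $s\vee\sigma\in\Sigma$, the type of $(s,\sigma)$ lies in $\{0,+\}^2$. Its first entry is $0$ exactly when $s\wedge\sigma\in M$, and its second is $0$ exactly when $s\vee\sigma\in N$.

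By (2), a comparable pair thus has type $00$ and meets the requirement for $M\preceq N$. An incomparable pair meets that requirement exactly when its type is outside $U$, as the last two columns of Table 1 show. Hence
$$M\preceq N\iff\text{no incomparable pair in }M\times N\text{ has its type in }U. \tag{5}$$

So 0° implies 4°. Next, 4° implies 3° because $\{s,s\wedge\sigma\}\le_l\{\sigma,s\vee\sigma\}$. Finally, suppose an incomparable pair $(s,\sigma)$ has its type in $U$. Then $s$ and $\sigma$ minimize $f$ over these two sets respectively, so 3° fails at $(s,\sigma)$ by (5).

**0° ⇔ 5°.** Taking $\mu$ to be the identity shows that 5° implies 1°. Conversely, put $F=\inf f\circ\mu^{-1}$. If $F$ is not in the class, then by 0° ⇔ 1° some incomparable pair $(t,\tau)$ has its $F$-type in $U$. Choose $s\in\mu^{-1}(t)$ and $\sigma\in\mu^{-1}(\tau)$ so that
$$\bigl(\operatorname{sgn}(F(t\wedge\tau)-f(s)),\ \operatorname{sgn}(F(t\vee\tau)-f(\sigma))\bigr)$$
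equals that type. For an entry $+$, this is possible by the definition of the infimum. An entry $0$ occurs only in rows 2–5, where we take a minimizer.

The points $s,\sigma$ are incomparable because their images are. Also $f(s\wedge\sigma)\ge F(t\wedge\tau)$ and $f(s\vee\sigma)\ge F(t\vee\tau)$. Thus the $f$-type of $(s,\sigma)$ is entrywise at least the $F$-type of $(t,\tau)$. Since $U$ is increasing, 0° fails.

**0° ⇔ 6°.** Subextremality excludes ${+}{+}$. The rule $T_\vee$ excludes $0{+}$ at $(s,\sigma)$, the rule $T_\wedge$ excludes ${+}0$ at $(\sigma,s)$, and their strict forms exclude $00$ as well. By (2), comparable pairs never have type $0{+}$ or ${+}0$.

**(a)–(c).** For (a), $\le_w$ implies $\le_0$ because $s\wedge\sigma\le\sigma$ and $s\le s\vee\sigma$. Conversely, at an incomparable pair of type ${+}{+}$, the sets of minimizers in 3° are $\{s\}$ and $\{\sigma\}$, and these violate $\le_0$.

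For (b), the set $U$ of row 4 is the union of those of rows 2 and 3.

For (c), if $s,\sigma$ are incomparable, then $(s,\sigma)$ is the only pair in $\{s,s\wedge\sigma\}\times\{\sigma,s\vee\sigma\}$ whose first member is not below its second. So $\le$ fails exactly when both $s$ and $\sigma$ are minimizers, i.e., when the type lies in $\{0,+\}^2=U$. ∎

## 3. Necessity of the Conventions

The definitions of Section 2 depart from the literal wording of Li Calzi and Veinott (1992) in three places. The examples below show that the literal wording makes the theorem false in each place. They are not used in the proof.

**Regular Chains.** The original definition of downcrossing differences admits all complementary chains, and is then identified with its two-element case. The Theorem justifies this on modular lattices, but it fails in general.

**Example 1.** Let $L$ be the pentagon $\{r,u,v,w,\sigma\}$, where $r<u<v<w$, $v\wedge\sigma=r$ and $u\vee\sigma=w$. Put
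$$f(r)=-2,\qquad f(u)=1,\qquad f(v)=-1,\qquad f(\sigma)=f(w)=0.$$
Every incomparable pair has meet $r$, the unique minimizer of $f$, so the first entry of its type is $-$. Hence $f$ lies in all five classes. Yet $\Delta_\sigma f$ takes the values $2,-1,1$ along the complementary $\sigma$-chain $r<u<v$, so it has none of the five patterns.

By a theorem of Dedekind (1900), every nonmodular lattice has a pentagon as a sublattice. Extending $f$ by $+\infty$ to such a lattice creates no pair of type ${+}{+}$, since both members of such a pair must have values below $+\infty$. Thus, in row 1, the word "regular" can be omitted from 2° for all $f$ on $L$ if and only if $L$ is modular.

**Infinite Values.** If $\infty\pm\epsilon$ is read as $\infty$, the perturbations fail to break ties. Yu (2024, Remark 2.7) noticed the corresponding difficulty at the least element of the range.

**Example 2.** On $\{0,1\}^2$, put $f(0,0)=f(1,0)=\infty$, $f(0,1)=0$ and $f(1,1)=1$. Under that reading, the first inequality in (1) survives every perturbation. But the pair $s=(1,0)$, $\sigma=(0,1)$ has type $0{+}$, so 3° fails in rows 2, 4 and 5. On the dual lattice it fails in row 3.

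**Gaps.** The original definition of a sign pattern places the change of sign at an element of the chain. The pairwise conditions cannot guarantee that such an element exists.

**Example 3.** On $\mathbb Q^2$, put $f(x,y)=(\sqrt2-x)y$. Every incomparable pair has $(m-a)+(j-b)<0$, so $f$ lies in all five classes. Take $\sigma=(0,1)$. On the regular complementary $\sigma$-chain $\{(x,0):x\in\mathbb Q,\ x\ge0\}$, the difference $\Delta_\sigma f$ equals $\sqrt2-x$, which changes sign at a gap.
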